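# Program size against stable model size in encodings of bounded choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truszczyński proved that the existence of small stable models is W[2]-hard by translating sets of clauses over $n$ atoms into normal logic programs. His translation turns nonempty models with at most $k$ atoms into stable models with at most $2k$ atoms, and it uses a subprogram of size $\Theta(n^2)$ to select the model. We show how far a model-preserving translation of this kind can be improved. Fix $k$, allow $s$ atoms in a stable model, and allow any number of auxiliary atoms in the program. The least size of a normal program that can select any $k$ of $n$ atoms is $\Theta(n^{k+1})$ for $s=k$, $\Theta(n^{1+k/s})$ for $k<s<2k$, $\Theta(n^{4/3})$ for $s=2k$, and $\Theta(n)$ for $s\geq 3k$. For $2k<s<3k$ it is $n^{1+\Theta(\log\log R/\log R)}$, where $R=16k/(3k-s)$. In particular, linear size is possible if and only if $s\ge 3k$. The lower bounds use no complexity-theoretic assumptions.

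## 1 Introduction

A logic program that solves a search problem under the stable model semantics (Gelfond and Lifschitz 1988) usually has two parts. One generates candidate solutions and the other rejects the wrong ones. The usual generator pairs each of $n$ atoms with a complementary atom. It has linear size, but each of its stable models has $n$ elements, even when the candidate is very small. This paper studies what it costs to keep the stable models small.

We first fix the terminology. All programs are finite, propositional and normal. A *rule* $r$ has the form
$$a\leftarrow b_1,\ldots,b_u,\mathbf{not}(c_1),\ldots,\mathbf{not}(c_v).$$
We write $h(r)=a$, $b^+(r)=\{b_1,\ldots,b_u\}$, $b^-(r)=\{c_1,\ldots,c_v\}$ and $|r|=1+u+v$. The *size* of a program is the sum of $|r|$ over its rules.

A set $M$ of atoms *violates* $r$ if it contains $b^+(r)$ and is disjoint from $\{h(r)\}\cup b^-(r)$. It is a *model* of a program $P$ if it violates no rule of $P$. A model $M$ is *stable* if it can be ordered so that each $a\in M$ is the head of a rule $r$ for which $b^-(r)\cap M=\emptyset$ and $b^+(r)$ consists of elements of $M$ preceding $a$. We say that such a rule *derives* $a$. This is equivalent to the definition by means of the reduct.

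Truszczyński (2002) studied the problem $\mathit{SSM}$ of deciding whether a program has a stable model with at most $k$ atoms. He proved it W[2]-hard by a reduction from weighted satisfiability. Given a set $C$ of clauses over a set $X$ of $n$ atoms, the reduction builds a program whose stable models, restricted to $X$, are the nonempty models of $C$ with at most $k$ atoms. The part that checks the clauses has linear size. The generator has size $\Theta(kn^2)$, and it raises the cardinality bound from $k$ to $2k$. We ask how far these two costs can be lowered.

Call the atoms of $X$ *visible* and all other atoms *hidden*. The *trace* of a set $M$ is $M\cap X$. Let $1\le k\le s$.

- A program is a **$(k,s)$-selector** if every $k$-element subset of $X$ is the trace of a stable model with at most $s$ atoms.
- A $(k,s)$-selector is **exact** if all its stable models have at most $s$ atoms, and their traces are precisely the subsets of $X$ with at most $k$ elements.

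Let $\sigma(n,k,s)$ be the least size of a $(k,s)$-selector. We regard $k$ and $s$ as fixed and $n$ as large. Constants may depend on $k$ and $s$ unless they are called absolute. Logarithms are to base 2.

The function $\sigma$ measures the cost of translating clauses into programs. Suppose that a translation extends every $k$-element model of $C$ to a stable model with at most $s$ atoms. Applied to the single clause $\bigvee X$, it produces a selector. Conversely, take an exact selector and a new atom $f$. Following Truszczyński, for each clause $a_1\vee\dots\vee a_u\vee\neg b_1\vee\dots\vee\neg b_v$ of $C$ add the rule
$$f\leftarrow b_1,\ldots,b_v,\mathbf{not}(a_1),\ldots,\mathbf{not}(a_u),\mathbf{not}(f).$$
The stable models that remain are those whose traces satisfy $C$, and the added size is linear in the size of $C$.

Truszczyński's generator gives $\sigma(n,k,2k)=O(n^2)$. We prove the following bounds (Theorems 3.6, 4.5 and 5.2). The upper bounds are attained by exact selectors, and the lower bounds hold for all selectors.

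| Atoms allowed in a stable model | $\sigma(n,k,s)$ |
|---|---|
| $s=k$ | $\Theta(n^{k+1})$ |
| $k<s<2k$ | $\Theta(n^{1+k/s})$ |
| $s=2k$ | $\Theta(n^{4/3})$ |
| $2k<s<3k$ | $n^{1+\Theta(\log\log R/\log R)}$, where $R=16k/(3k-s)$ |
| $s\ge 3k$ | $\Theta(n)$ |

In the fourth row the constants in the exponent are absolute, and we do not determine the exponent exactly.

Thus the bound $2k$ of the original reduction is a threshold. The optimal exponent is $4/3$ there, and it exceeds $3/2$ if one atom fewer is allowed, however large $k$ is. A second threshold lies at $3k$, where linear size becomes possible. Giving up one atom at this point raises the exponent by $\Theta(\log\log k/\log k)$ as $k$ grows.

Several lines of earlier work are related. Lonc and Truszczyński (2003) showed that $\mathit{SSM}$ is W[2]-complete. Cholewiński and Truszczyński (1999) showed that every finite antichain is the family of stable models of a program, and raised the question of how concise such programs can be. Lifschitz and Razborov (2006) and Shen and Zhao (2014) studied the succinctness of translations between programs and formulas when new atoms are forbidden. Translations with hidden atoms, such as those of Janhunen (2004) and Bomanson et al. (2014), are compact but do not aim to keep the number of true atoms small. Clausal encodings of the constraint "at most $k$" have linear size for fixed $k$; see Krapivin et al. (2026) for recent bounds. Here new atoms are allowed without limit, and only those true in one stable model are counted. We know of no earlier superlinear lower bound on $\sigma(n,k,s)$ for any $s>k$.

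Section 2 recalls facts about submodular functions. Section 3 contains the constructions. Section 4 associates a submodular function with each selector and proves the lower bounds for $s\le 2k$. Section 5 treats the range $2k<s<3k$, and Section 6 lists open problems.

## 2 Rank functions

A *rank function* on a finite set $E$ is a real function $\rho$ on the subsets of $E$ that is monotone, vanishes on $\emptyset$, and is submodular:
$$\rho(U\cup W)+\rho(U\cap W)\le\rho(U)+\rho(W).$$
We omit braces around single elements and use the notation of information theory:
$$\rho(A\mid U)=\rho(A\cup U)-\rho(U),\qquad I(x;A)=\rho(x)-\rho(x\mid A)=\rho(A)-\rho(A\mid x).$$
We call $\rho(t\mid U)$ the *cost* of adding $t$ to $U$.

By submodularity, $\rho(A\mid U)$ is subadditive in $A$ and nonincreasing in $U$. Hence $I(x;A)$ is nonnegative and nondecreasing in $A$, and
$$\rho(t\mid x)\le\rho(p\mid x)+\rho(t\mid p).\tag{1}$$

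We need two standard inequalities. The second is Shearer's inequality (Chung et al. 1986).

**Lemma 2.1.** *Let $\rho$ be a rank function on $E$.*

1. *Let $V\subseteq E$ and $\eta=\sum_{x\in V}\rho(x)-\rho(V)$. Then $\sum_{x\in V}I(x;A)\le\rho(A)+\eta$ for every $A\subseteq E$.*
2. *If each element of $Y$ lies in at least two of the sets $Y_1,\ldots,Y_j\subseteq Y$, then $2\rho(Y)\le\sum_i\rho(Y_i)$.*

Proof: The first assertion follows from $\sum_{x\in V}\rho(x\mid A)\ge\rho(V\mid A)\ge\rho(V)-\rho(A)$.

For the second, order $Y$ and let $d_t$ be the cost of adding $t$ to the set of its predecessors. Then $d_t\ge0$, $\rho(Y)=\sum_{t\in Y}d_t$ and $\rho(Y_i)\ge\sum_{t\in Y_i}d_t$. Summing over $i$ gives the claim. $\Box$

## 3 Constructing selectors

For a nonempty set $A$ of atoms, let $CP[A]$ be the *canonical program* of Cholewiński and Truszczyński (1999). It has one rule for each $a\in A$, with head $a$ and with all other atoms of $A$ negated in the body. Its size is $|A|^2$, and its stable models are the one-element subsets of $A$.

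We use the splitting theorem (Lifschitz and Turner 1994) without further mention. Suppose that no head of a rule of $P_2$ occurs in $P_1$. Then the stable models of $P_1\cup P_2$ are the sets $M_1\cup M_2$, where $M_1$ is a stable model of $P_1$ and $M_2$ is a stable model of the program obtained from $P_2$ by evaluating the atoms of $P_1$ in $M_1$. Evaluation deletes the rules with a false body literal and deletes the true literals from the other rules.

We write $[p]=\{1,\ldots,p\}$ and begin with the two ends of the range. The first construction below represents an antichain directly. The second uses the grid of Chen's (2010) product encoding.

**Lemma 3.1.** *There is an exact $(k,k)$-selector of size $O(n^{k+1})$ and an exact $(k,3k)$-selector of size $O(n)$.*

Proof: Take hidden atoms $g_0,\ldots,g_{k-1}$. For $Y\subseteq X$, put $M_Y=Y$ if $|Y|=k$, and $M_Y=Y\cup\{g_{|Y|}\}$ if $|Y|<k$. These $O(n^k)$ sets are nonempty and form an antichain. For each $Y$ and each $a\in M_Y$, take the rule with head $a$ that negates all atoms outside $M_Y$.

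Each $M_Y$ is stable, because it falsifies the bodies of the rules for all other sets. Conversely, a stable model $M$ is nonempty, so it satisfies the body of a rule for some $Y$. This gives $M\subseteq M_Y$, and the rules for $Y$ then give $M=M_Y$.

For the second assertion, choose $p=O(\sqrt n)$ with $p^2>n$ and give the visible atoms distinct names in $[p]^2$. A *grid* consists of the canonical programs on $\{u(a):a\in[p]\}$ and on $\{v(b):b\in[p]\}$, together with the rule $x\leftarrow u(a),v(b)$ for each visible atom $x$ with name $(a,b)$. It has size $O(n)$. It makes two hidden atoms true and derives one arbitrary visible atom, or none if the name chosen is unused. Take $k$ grids with disjoint sets of hidden atoms. $\Box$

In the next two constructions the hidden atoms choose only groups of visible atoms. A canonical program then chooses one atom within each group. The atoms to be selected must therefore lie in different groups. As in color-coding (Alon et al. 1995), we arrange this with a perfect family of hash functions. The usual polynomial construction gives a family of constant size.

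**Lemma 3.2.** *Fix positive integers $j$ and $e$. There are a constant $T$, an integer $p=O(n^{1/(j+e)})$ and maps $\varphi_1,\ldots,\varphi_T\colon X\to[p]^j$ such that all fibres have at most $p^e$ elements, and each set of at most $k$ visible atoms is mapped injectively by some $\varphi_t$.*

Proof: Let $T=e\binom k2+1$, and let $p$ be the least prime with $p\ge T$ and $p^{j+e}\ge n$. The bound on $p$ follows from Bertrand's postulate. Identify $[p]$ with $\mathbb F_p$ and $X$ with a subset of $\mathbb F_p^j\times\mathbb F_p^e$. Put
$$\varphi_t(a,w)=a+(w_1t+\dots+w_et^e,0,\ldots,0).$$
A fibre contains at most one point for each $w$. Two distinct points have the same image for at most $e$ values of $t$. Hence at most $T-1$ of the maps fail to be injective on a given set of at most $k$ points. $\Box$

**Lemma 3.3.** *If $k<s<2k$, there is an exact $(k,s)$-selector of size $O(n^{1+k/s})$.*

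Proof: Apply Lemma 3.2 with $j=s-k$ and $e=k$, so that $p=O(n^{1/s})$. For each $l\in[j]$, take the canonical program on the atoms $g_l(t,y)$, where $0\le t\le T$ and $y\in[p]^k$. We call $t$ the *tag* of the atom.

For each $x\in X$, $i\in[k]$ and $t\in[T]$, add a rule with head $x$ and empty positive body that negates

- all atoms $g_l(t',y)$ with $t'\ne t$ or $y_i\ne\varphi_t(x)_l$, and
- all visible atoms $x'\ne x$ with $\varphi_t(x')=\varphi_t(x)$.

The total size is $O(p^{2k}+np^k)=O(n^{1+k/s})$.

A stable model contains one hidden atom for each $l$. Unless these atoms have a common tag $t\geq1$, no rule with a visible head survives evaluation, and the trace is empty. If they have such a tag, regard their vectors as the columns of a $k\times j$ matrix. The surviving rules form the canonical programs on the nonempty fibres of $\varphi_t$ over the rows of this matrix. They choose one atom from each of at most $k$ disjoint fibres. So every stable model has at most $k$ visible atoms and at most $s$ atoms in all.

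To obtain a nonempty set $Y$ with $|Y|\le k$, choose $t$ so that $\varphi_t$ is injective on $Y$, and let the rows list $\varphi_t(Y)$, with repetitions if necessary. The tag $0$ gives the empty trace. $\Box$

When $s=2k$, each group can be named by its own hidden atom. That atom can then be used positively, which shortens the rules.

**Lemma 3.4.** *There is an exact $(k,2k)$-selector of size $O(n^{4/3})$.*

Proof: Apply Lemma 3.2 with $j=2$ and $e=1$. For each $i\in[k]$, take the canonical program on the atoms $g_i(t,y)$, where $0\le t\le T$ and $y\in[p]^2$. For each $x\in X$, $i\in[k]$ and $t\in[T]$, add the rule
$$x\leftarrow g_i(t,\varphi_t(x)),\mathbf{not}(x_1),\ldots,\mathbf{not}(x_v),$$
where $x_1,\ldots,x_v$ are the other atoms in the fibre of $\varphi_t$ that contains $x$. The size is $O(p^4+np)=O(n^{4/3})$.

A stable model has $k$ hidden atoms, and the rules with a given index $i$ derive at most one of its visible atoms. All traces with at most $k$ elements are obtained by using a common tag, as in Lemma 3.3. $\Box$

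The last construction saves one atom out of $3k$ at a small cost in the exponent. As in a grid, the name of a selected atom is divided between two hidden atoms, but the division is now uneven. The longer part is too expensive to choose with a canonical program. It is assembled from single digits carried by the hidden atoms of other selections, whose names are divided a little more evenly.

**Lemma 3.5.** *Let $s<3k$, and let $d\ge2$ be an even integer with $(3k-s)d^d\le k$. There is an exact $(k,s)$-selector of size $O(n^{1+2/d})$.*

Proof: Choose $p=O(n^{1/d})$ with $p^d>n$ and give the visible atoms distinct names in $[p]^d$. Consider the rooted tree of depth $d/2$ in which each node at depth $\alpha<d/2$ has $d-\alpha$ children. It has $K\le 2d^{d/2}\le d^d$ nodes.

A node $v$ at depth $\alpha$ has hidden atoms $u_v(b)$, for $b\in[p]^{d-\alpha}$. If $v$ is not the root, it also has hidden atoms $g_v(a,e)$, for $a\in[p]^\alpha$ and $e\in[p]$. The rules for $v$ are as follows.

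1. If $v$ is not the root, take the canonical program on the atoms $g_v(a,e)$. Its size is $p^{2\alpha+2}\le p^{d+2}$.
2. If $v$ is a leaf, take the canonical program on the atoms $u_v(b)$. Its size is $p^d$.
3. If $v$ has children $w_1,\ldots,w_{d-\alpha}$, take for each $b$ the rule with head $u_v(b)$ and empty positive body that negates all atoms $g_{w_i}(a,e)$ with $1\le i\le d-\alpha$ and $e\ne b_i$. These are $p^{d-\alpha}$ rules, each of length $O(p^{\alpha+2})$.
4. Let $x$ be a visible atom whose name is the concatenation of $a\in[p]^\alpha$ and $b\in[p]^{d-\alpha}$. If $v$ is not the root, take the rules $x\leftarrow g_v(a,e),u_v(b)$ for all $e\in[p]$. If $v$ is the root, take the rule $x\leftarrow u_v(b)$.

The total size is $O(p^{d+2})=O(n^{1+2/d})$.

The stable models correspond to the independent choices made in items 1 and 2. At an inner node $v$ exactly one atom $u_v(b)$ is true, namely the one for which $b$ lists the digits $e$ chosen at the children. So each node determines a name and derives the visible atom with that name, if there is one. Each digit of each name comes from a separate coordinate of the choices, so all $K$-tuples of names occur. A stable model has $2K-1$ hidden atoms and at most $K$ visible ones.

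Now take $3k-s$ copies of this program and $k-(3k-s)K$ grids, all with disjoint sets of hidden atoms. Visible atoms occur in no rule bodies, so the parts act independently. The traces are the sets of at most $k$ visible atoms, and each stable model has at most $3k-(3k-s)=s$ elements. $\Box$

For $2k<s<3k$, put
$$R=\frac{16k}{3k-s},\qquad L=\frac{\log\log R}{\log R}.$$
If $R\ge64$, the largest even $d$ with $d^d\le R/16$ satisfies $1/d=O(L)$ with an absolute constant. If $16<R<64$, then $L>1/3$ and Lemma 3.4 applies. Altogether we have proved the following.

**Theorem 3.6.** *There are exact $(k,s)$-selectors of size $O(n^{k+1})$ for $s=k$, of size $O(n^{1+k/s})$ for $k<s<2k$, of size $O(n^{4/3})$ for $s\ge 2k$, and of size $O(n)$ for $s\ge3k$. For $2k<s<3k$ there are exact selectors of size $O(n^{1+\beta L})$, where $\beta$ is an absolute constant.*

## 4 Selectors with at most $2k$ true atoms

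Every visible atom occurs in a selector, so $\sigma(n,k,s)\ge n$. The case $s=k$ also has a direct proof. It looks at the atom derived last, as Truszczyński (2002) does when he introduces $A$-based stable models.

**Lemma 4.1.** $\sigma(n,k,k)\ge(n-k+1)\binom nk$.

Proof: In a $(k,k)$-selector, every $k$-element set $Y\subseteq X$ is a stable model. Let $r$ derive the last atom $x$ of $Y$. For each $y\in X\setminus Y$, the set $(Y\setminus\{x\})\cup\{y\}$ is a model that contains $b^+(r)$ and does not contain $h(r)$. Hence $y\in b^-(r)$. It follows that $X\setminus b^-(r)=Y$. So different sets $Y$ have different rules, each of length at least $n-k+1$. $\Box$

For $s>k$ we replace the program by an object whose size does not depend on $n$. A *profile* consists of

- a finite linearly ordered set $E$ and a $k$-element subset $V$;
- for each $i\in E$, a set $B(i)$ of elements preceding $i$, called its *parents*;
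- a rank function $\rho$ on $E$ and a real number $\mu$.

These must satisfy the following condition.

> **(P)** If $B(i)\subseteq U\subseteq E\setminus\{i\}$, then there is $t\in E\setminus U$ with $\rho(t\mid U)+\rho(B(i)\cup\{i\})\le\mu$.

Informally, $E$ indexes the atoms of a typical stable model, $V$ indexes its visible atoms, and $\rho(U)$ is the information carried by the atoms indexed by $U$. Condition (P) expresses a conflict. If the head and positive body of a rule carry much information, then many such rules are needed, so they must be short. But a short violated rule leaves few possibilities for some further atom of the model.

The next proof uses the principle that information inequalities hold approximately at a typical point, which is familiar from Kolmogorov complexity (Hammer et al. 2000).

**Lemma 4.2.** *If there is a $(k,s)$-selector of size $m$, then there is a profile with $|E|\le s$, $\mu=\log m+O(1)$, and $\rho(W)=|W|\log n+O(1)$ for all $W\subseteq V$.*

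Proof: For each $k$-element subset of $X$, choose a stable model with that trace and at most $s$ atoms. Keep the models of the most frequent cardinality, say $s'$. Write each as a tuple of distinct atoms, with the visible atoms first. This gives a set $Z$ of at least $\binom nk/s$ tuples. Put $E=[s']$ and $V=[k]$.

For $z\in Z$ and $U\subseteq E$, let $z[U]=\{z_i:i\in U\}$. Let $q_U=q_U(z)$ be the fraction of tuples in $Z$ that agree with $z$ in all positions of $U$. Let $0<\delta<1$ and choose $z\in Z$ uniformly at random. We claim that each of the following statements fails with probability $O(\delta)$, where the constant depends only on $s$.

- (a) $q_Uq_W\le\delta^{-1}q_{U\cup W}\,q_{U\cap W}$ for all $U,W\subseteq E$.
- (b) $q_{\{x\}}\ge\delta/n$ for all $x\in V$.
- (c) Whenever $z[U]=\{h(r)\}\cup b^+(r)$ for a rule $r$, we have $q_U\ge\delta|r|/m$.
- (d) Whenever $z[U]$ violates a rule $r$, there is $t\notin U$ with $q_{U\cup\{t\}}\ge\delta q_U/|r|$.

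By the union bound, it is enough to consider fixed $U$, $W$ and $x$.

For (a), the expectation of $q_Uq_W/(q_{U\cup W}q_{U\cap W})$ is the sum of $q_Uq_W/q_{U\cap W}$ over the distinct restrictions of tuples of $Z$ to $U\cup W$. The terms with a given restriction to $U\cap W$ add up to at most $q_{U\cap W}^2/q_{U\cap W}=q_{U\cap W}$. So the expectation is at most 1, and Markov's inequality applies.

For (b), note that $z_x$ has at most $n$ possible values.

For (c), at most $s!$ restrictions to $U$ list the set $\{h(r)\}\cup b^+(r)$. So the failure probability is at most $\sum_r s!\,\delta|r|/m=s!\,\delta$.

For (d), condition on the restriction of $z$ to $U$. It is enough to consider one shortest rule $r$ violated by $z[U]$, if there is any. Since $z[E]$ is a model, some position $t\notin U$ holds one of the at most $|r|$ atoms of $\{h(r)\}\cup b^-(r)$. For a fixed $t$, those of these atoms that have conditional probability less than $\delta/|r|$ in position $t$ have total conditional probability at most $\delta$. So (d) fails with conditional probability at most $s\delta$. This proves the claim.

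We can therefore fix $\delta$, depending only on $s$, and a tuple $z$ that satisfies (a)–(d). Put $\kappa=\log(1/\delta)$ and
$$\rho(U)=-\log q_U+\kappa\,g(U),\qquad\text{where } g(U)=|U|(2s-|U|).$$
The function $\rho$ is monotone and vanishes on $\emptyset$. We have
$$g(U)+g(W)-g(U\cup W)-g(U\cap W)=2\,|U\setminus W|\,|W\setminus U|.$$
Together with (a), this gives the submodular inequality when $U$ and $W$ are incomparable. For comparable sets the inequality is trivial. Thus $\rho$ is a rank function, and $\rho(U)=-\log q_U+O(1)$.

By (b), $\rho(x)\le\log n+O(1)$ for $x\in V$. The tuples have distinct traces, so $\rho(V)\ge\log|Z|\ge k\log n-O(1)$. The estimate for $W\subseteq V$ now follows from
$$\rho(V)-\sum_{x\in V\setminus W}\rho(x)\le\rho(W)\le\sum_{x\in W}\rho(x).$$

Finally, $z[E]$ is a stable model. Order $E$ according to a derivation of it, let $r_i$ derive $z_i$, and let $B(i)$ be the set of positions of the atoms in $b^+(r_i)$. If $B(i)\subseteq U\subseteq E\setminus\{i\}$, then $z[U]$ violates $r_i$. By (d) and (c), there is $t\notin U$ with
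$$\rho(t\mid U)\le\log|r_i|+O(1),\qquad\rho(B(i)\cup\{i\})\le\log m-\log|r_i|+O(1).$$
Adding these inequalities gives (P) with $\mu=\log m+O(1)$. $\Box$

In any profile, (P) with $U=B(i)$ gives
$$0\le\rho(B(i)\mid i)\le\mu-\rho(i).\tag{2}$$
Define the nonnegative numbers
$$c=\mu-\min_{x\in V}\rho(x),\qquad\eta=\sum_{x\in V}\rho(x)-\rho(V),\qquad w_x=\rho(B(x)\mid x)\quad(x\in V).$$
Then $w_x\le c$, and (P) applied to $x\in V$ supplies an element of cost at most $c-w_x$.

For the profile of Lemma 4.2 we have $c=\log(m/n)+O(1)$ and $\eta=O(1)$. Call a profile *plain* if $c\le\mu/2$ and no element of $V$ has a parent in $V$. If the profile of Lemma 4.2 is not plain, then $m=\Omega(n^2)$. This is immediate when $c>\mu/2$. When $x\in V$ has a parent $y\in V$, it follows from $c\ge\rho(y\mid x)=\log n+O(1)$.

The next lemma shows that elements of $V$ gain nothing by sharing parents.

**Lemma 4.3.** *In a plain profile there is a set $U\subseteq E$ such that*
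$$\rho(U)\le(c+\eta)|U|\qquad\text{and}\qquad|E|\ge|U|+2|V\setminus U|.$$

Proof: Let $U$ be a maximal set that satisfies the first inequality. For $x\in V\setminus U$, put $Y_x=B(x)\setminus U$. These sets are disjoint from $U\cup V$. It is enough to show that their union has at least $|V\setminus U|$ elements.

Suppose it does not. Take a minimal set $W\subseteq V\setminus U$ for which $Y=\bigcup_{x\in W}Y_x$ satisfies $|Y|<|W|$. Every element of $Y$ lies in at least two of the sets $Y_x$, $x\in W$. Indeed, if it lay only in $Y_x$, we could remove $x$ from $W$. By both parts of Lemma 2.1,
$$2\rho(Y)\le\sum_{x\in W}\rho(Y_x)\le\sum_{x\in W}\bigl(w_x+I(x;Y)\bigr)\le\sum_{x\in W}w_x+\rho(Y)+\eta.$$
Hence
$$\rho(Y)\le\sum_{x\in W}w_x+\eta.\tag{3}$$

The set $U\cup Y$ is disjoint from $W$ and contains all parents of elements of $W$. We enlarge it until it contains $W$. At each step, choose $x\in W$ outside the current set with $w_x$ as large as possible, and add the element $t$ that (P) supplies for $x$. Its cost is at most $c-w_x\le c$. If $t\in W$, the choice of $x$ shows that the cost is at most $c-w_t$.

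Suppose that the process takes $j$ steps and ends with the set $U'$. Then $j\ge|W|\ge1$, and the total cost is at most $jc-\sum_{x\in W}w_x$. By (3),
$$\rho(U')\le\rho(U)+jc+\eta\le(c+\eta)|U'|.$$
This contradicts the maximality of $U$. $\Box$

The first step of the next proof is a counterpart of the degree counting that Künnemann and Redzic (2024) use for small maximal independent sets in sparse graphs.

**Lemma 4.4.** *In a plain profile, $\rho(V)\le kc+(|E|-k)\mu/2$.*

Proof: Every proper subset $U$ of $E$ can be extended by one element at cost at most $\mu/2$. To see this, let $i$ be the first element outside $U$. Then $B(i)\subseteq U$, and (P) gives $t\notin U$ with $\rho(t\mid U)+\rho(i\mid U)\le\mu$. One of $t$ and $i$ is as required.

We build $E$ from the empty set, and call a step *cheap* if its cost is at most $c$. We take a cheap step if one exists, and otherwise a step of cost at most $\mu/2$.

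Suppose that $x\in V$ is added to a set $U$ by a step that is not cheap. Then $x$ has a parent $p\notin U$, since otherwise (P) would have supplied a cheap step. In this case we add $p$ immediately after $x$. This step costs at most $w_x\le c$, and $p\notin V$.

Thus each element of $V$ accounts for a different cheap step. Each of the other $|E|-k$ steps costs at most $\mu/2$, and $\rho(V)\le\rho(E)$. $\Box$

**Theorem 4.5.** *We have $\sigma(n,k,k)=\Omega(n^{k+1})$, and $\sigma(n,k,s)=\Omega(n^{1+k/s})$ for $k<s<2k$. For all $s\ge k$ we have $\sigma(n,k,s)=\Omega(n^{4k/(k+s)})$. In particular, $\sigma(n,k,2k)=\Omega(n^{4/3})$.*

Proof: The first bound is Lemma 4.1. For the others, take a selector of size $m$ and the profile given by Lemma 4.2. Both claimed exponents are at most 2, so we may assume that the profile is plain.

Let $s<2k$, take $U$ from Lemma 4.3, and put $a=|V\cap U|$. Then $0\le|U|\le s-2(k-a)$, so $a\ge1$. Since $s/k<2$, we also have $s-2(k-a)\le as/k$. Therefore
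$$a\log n-O(1)\le\rho(U)\le(c+\eta)\,as/k.$$
This gives $\log(m/n)\ge(k/s)\log n-O(1)$.

For any $s$, Lemma 4.4 gives
$$k\log n\le k\log(m/n)+\tfrac12(s-k)\log m+O(1),$$
which rearranges to $(k+s)\log m\ge4k\log n-O(1)$. $\Box$

## 5 Selectors with fewer than $3k$ true atoms

Theorem 4.5 already rules out linear size for $s<3k$. For $s=3k-1$, however, it gives only the exponent $1+1/(4k-1)$. We now show that the rapid growth of the tree in Lemma 3.5 cannot be avoided.

Consider a profile. A set $U$ is *$\lambda$-closed* if $\rho(t\mid U)>\lambda$ for all $t\notin U$. Every set can be extended to a $\lambda$-closed set by steps of cost at most $\lambda$. We call the result a *$\lambda$-closure* of the set. A $\lambda$-closed set $U$ has the following two properties, the second by (P).

- **(C1)** If $\rho(t)\le\lambda$, then $t\in U$.
- **(C2)** If $B(i)\subseteq U$ and $\mu-\rho(i)\le\lambda$, then $i\in U$.

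**Lemma 5.1.** *Suppose that a profile satisfies $|E|\le s<3k$, that $\rho(W)=|W|$ for all $W\subseteq V$, and that $\mu=1+c$ with $0<c\le1/200$. Then*
$$k\ge(3k-s)\,(8c)^{-1/(200c)}.$$

Proof: We construct a chain of closed sets and show that the number of elements of $V$ in them grows geometrically.

Here $\eta=0$. For distinct $x,y\in V$ and any $t\in E$, Lemma 2.1 gives $I(x;t)+I(y;t)\le\rho(t)$. We use this in two equivalent forms:
$$I(x;t)\le\rho(t\mid y),\qquad\rho(t)\le\rho(t\mid x)+\rho(t\mid y).\tag{4}$$
For $x\in V$, let $B'(x)=\{t\in B(x):\rho(t)>2c\}$. By (2) and (4), these sets are pairwise disjoint. Put
$$V_0=\{x\in V:\rho(B'(x))\le1-6c\},\qquad V_1=V\setminus V_0.$$
Let $F$ be a $2c$-closure of $\bigcup_{x\in V_0}B'(x)$. By (C1) and (C2), $V_0\subseteq F$. Moreover,
$$\rho(F)\le(1-6c)|V_0|+2c|F|.\tag{5}$$

Put $\theta_j=1/8+25cj$. Let $D_0$ be a $\theta_0$-closure of $F$, and let $D_{j+1}$ be a $\theta_{j+1}$-closure of $D_j$. Write $a_j=|V_1\cap D_j|$. We will prove that
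$$8c\,a_{j+1}\ge a_j+3k-s\qquad\text{for }0\le j\le 1/(200c).\tag{6}$$
The lemma follows from (6): for $J=\lfloor1/(200c)\rfloor+1$ it gives $k\ge a_J\ge(3k-s)(8c)^{-J}$.

Fix $j$ in the range of (6), and write $D=D_j$ and $\theta=\theta_j$. Then $22c<1/8\le\theta\le1/4$. We distribute credit among the elements of $V_1$, with a total of at most $|E|-3|V_0|$.

*Credit from $D$.* Each $x\in V_1$ receives
$$\pi_0(x)=\frac{I(x;F)}{2c}+\frac{I(x;D)-I(x;F)}{\theta}+\sum_{t\in B'(x)\cap(D\setminus F)}\max\Bigl\{0,\,1-\frac{\rho(t)}\theta\Bigr\}.$$
All three terms are nonnegative, and the first two add up to
$$\Bigl(\frac1{2c}-\frac1\theta\Bigr)I(x;F)+\frac{I(x;D)}\theta\ \ge\ \frac{I(x;D)}\theta.\tag{7}$$

If $A\supseteq V_0$, then Lemma 2.1 gives $\sum_{x\in V_1}I(x;A)\le\rho(A)-|V_0|$. Applying this to $F$ and $D$, we see that the left side of (7), summed over $V_1$, is at most
$$\frac{\rho(F)-|V_0|}{2c}+\frac{\rho(D\mid F)}\theta\ \le\ |F|-3|V_0|+\sum_{t\in D\setminus F}\min\Bigl\{1,\frac{\rho(t)}\theta\Bigr\}.$$
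Here we used (5) and the fact that each $t\in D\setminus F$ was added at cost at most $\min\{\theta,\rho(t)\}$. Since the sets $B'(x)$ are disjoint, it follows that
$$\sum_{x\in V_1}\pi_0(x)\le|D|-3|V_0|.$$

*Credit from $E\setminus D$.* Say that $t\notin D$ *belongs* to $x\in V_1$ if $\rho(t\mid x)\le11c$. By (C1), $\rho(t)>\theta>22c$. So by (4), $t$ belongs to at most one element.

If $t$ belongs to $x$, it gives credit 1 to $x$. If $t$ belongs to no element, it gives $I(x;t)/2$ to each $x\in V_1$. In the second case it gives at most $\rho(t)/2\le\mu/2\le1$ in all.

Let $\pi(x)$ be the total credit of $x$ from both sources. Then $\sum_{x\in V_1}\pi(x)\le|E|-3|V_0|$, and so
$$\sum_{x\in V_1}(\pi(x)-3)\le s-3k.\tag{8}$$

*The credit of a single element.* We claim that every $x\in V_1$ satisfies the following.

- (i) If $x\in D$, then $\pi(x)\ge4$.
- (ii) $\pi(x)\ge3-8c$.
- (iii) If $\pi(x)<3$, then $x\in D_{j+1}$.

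These statements show that the left side of (8) is at least $a_j-8c\,a_{j+1}$, which proves (6).

If $x\in D$, then $I(x;D)=1$, and (7) gives $\pi(x)\ge1/\theta\ge4$. This proves (i).

For (ii) and (iii), assume that $\pi(x)<3$. Then $x\notin D$, and by (C2) $x$ has a parent $p\notin D$. The element $x$ and all its parents outside $D$ belong to $x$. Since $\pi(x)<3$, we conclude that $p$ is the only parent of $x$ outside $D$, that only $x$ and $p$ belong to $x$, and that $\pi_0(x)<1$.

Every parent $u$ of $p$ precedes both $p$ and $x$, so it is different from them. By (1) and (2),
$$\rho(u\mid x)\le c+\mu-\rho(p)\qquad\text{for }u\in B(p).\tag{9}$$
Suppose that $\rho(p)\ge1-9c$. Then $\mu-\rho(p)\le10c\le\theta$, so by (C2) $p$ has a parent outside $D$. By (9) this parent belongs to $x$, which is impossible. Hence $\rho(p)<1-9c$.

Let $A=B'(x)\setminus\{p\}$, which is a subset of $D$. Since $x\in V_1$ and $\rho(A\mid x)\le c$,
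$$I(x;A)\ge\rho(A)-c>1-7c-\rho(p)>2c.\tag{10}$$
If $A$ were contained in $F$, the first term of $\pi_0(x)$ would exceed 1. So there is $t\in A\setminus F$. We have $I(x;D)\ge I(x;t)\ge\rho(t)-c$. By (7) and the third term of $\pi_0(x)$,
$$\pi_0(x)\ge\frac{\rho(t)-c}\theta+1-\frac{\rho(t)}\theta=1-\frac c\theta\ge1-8c.$$
Together with the two units given by $x$ and $p$, this proves (ii).

Since $\pi_0(x)<1$, inequality (7) also gives $I(x;A)\le I(x;D)<\theta$. By (10),
$$\mu-\rho(p)<\theta+8c.\tag{11}$$
Suppose that $p$ has a parent $u\notin D_{j+1}$. Then $\rho(u)>\theta+25c$ by (C1), while $\rho(u\mid x)<\theta+9c$ by (9) and (11). So $I(x;u)>16c$. By (4), $u$ cannot belong to an element other than $x$. Therefore $u$ gives $x$ at least $8c$, in addition to the credit $3-8c$ already counted. This contradicts $\pi(x)<3$.

Hence $B(p)\subseteq D_{j+1}$. By (11) and (C2), $p\in D_{j+1}$. Now $B(x)\subseteq D_{j+1}$, and (C2) gives $x\in D_{j+1}$. This proves (iii). $\Box$

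**Theorem 5.2.** *There are absolute constants $\beta_1,\beta_2>0$ with the following property. Let $2k<s<3k$, $R=16k/(3k-s)$ and $L=\log\log R/\log R$. Then, for all $n$ sufficiently large in terms of $k$,*
$$n^{1+\beta_1L}\le\sigma(n,k,s)\le n^{1+\beta_2L}.$$

Proof: The upper bound follows from Theorem 3.6. For the lower bound, define $c$ by
$$1+c=\liminf_{n\to\infty}\frac{\log\sigma(n,k,s)}{\log n}.$$
By Theorems 3.6 and 4.5, $0<c\le1/3$.

Take smallest selectors along a sequence of values of $n$ that realizes this limit. Apply Lemma 4.2 to each, and divide $\rho$ and $\mu$ by $\log n$. The resulting ranks are bounded, since $\rho(U)\le s\mu$ by (2). There are finitely many possibilities for $E$, its order, $V$ and the sets $B(i)$. So on a subsequence these are constant and all ranks converge.

Condition (P) survives passage to the limit, because there are finitely many choices of $t$. The limit is therefore a profile with $\mu=1+c$ and $\rho(W)=|W|$ for all $W\subseteq V$.

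By Lemma 5.1, either $c>1/200$ or
$$\frac1c\log\frac1{8c}\le200\log R.$$
In both cases $1/c=O(\log R/\log\log R)$ with an absolute constant. Thus $c\ge2\beta_1L$ for an absolute constant $\beta_1>0$, and the lower bound follows. $\Box$

## 6 Open problems and conclusions

For fixed $k$, we found the order of growth of the smallest $(k,s)$-selector whenever $s\le2k$ or $s\ge3k$. The quadratic generator in Truszczyński's reduction can be replaced by one of size $O(n^{4/3})$ without changing the bound $2k$. No model-preserving translation with that bound does better, and a model-preserving translation of linear size exists exactly when $s\ge3k$.

These lower bounds depend on the programs being normal. If each canonical program in Truszczyński's generator is replaced by one disjunctive fact, the answer sets stay the same and the size becomes linear. They also depend on the preservation of models, and they say nothing about reductions that preserve only the answer.

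The main open problem is to find the exact exponent for $2k<s<3k$. Theorem 5.2 determines its excess over 1 only up to a constant factor. The first open case is $k=2$, $s=5$, where our bounds are $\Omega(n^{8/7})$ and $O(n^{4/3})$.

Our estimates also hide factors that depend on $k$. It would be interesting to know the trade-off when $k$ grows with $n$, for instance when $k$ is a small power of $n$.
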